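\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newcommand{\blk}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

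\begin{document}

\title{Topology and rigidity of the $\nu$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vinnicombe's $\nu$-metric was extended by Ball and Sasane to plants over the ring $QA$. We determine the homotopy type of all its open balls of radius $r<1$, for rational, disk algebra and $QA$ plants of any size, with real or complex coefficients. The ball about $P$ is homotopy equivalent to the manifold of linear systems of McMillan degree $k$, where $k$ counts the Hankel singular values of the normalized coprime factorization of $P$ that exceed $\sqrt{1-r^2}$. In particular, it is contractible exactly when $r$ is at most the optimal stability margin of $P$. For complex coefficients we also prove a rigidity theorem. Every isometry from a connected open set of plants onto an open set is composed of a constant unitary transformation of the graph, a M\"obius change of variable, and possibly conjugation and transposition. Thus the metric near a plant determines the plant up to these symmetries.
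\end{abstract}

\maketitle

\section{Introduction}

We start from the \emph{stabilization problem}. Let $R$ be an integral domain of stable transfer functions. A plant is a $p\times m$ matrix $P$ over the field of fractions of $R$. One looks for an $m\times p$ matrix $C$ over this field such that
\[
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
\]
has its entries in $R$. The \emph{stability margin} $\mu_{P,C}$ is $\|H(P,C)\|_\infty^{-1}$ for such a $C$, and $0$ otherwise.

In the \emph{robust} version of the problem, $C$ must stabilize every plant in a ball
\[
B(P,r):=\{Q: d_\nu(P,Q)<r\}.
\]
Here $d_\nu$ is the $\nu$-metric of Vinnicombe \cite{Vin}, for which $\mu_{Q,C}\geq\mu_{P,C}-d_\nu(P,Q)$. It combines the largest distance between two frequency responses with a winding number condition. Ball and Sasane gave an abstract version in \cite{BS1}. In \cite{BS2} they showed that, with a Fredholm index as the winding number, one obtains a metric on plants over the ring $QA$ of analytic quasicontinuous functions. Later work compared such extensions with the gap topology \cite{Sas1} and proposed versions for $H^\infty$ \cite{Sas2,FS}.

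Once the metric is available, there are two basic questions about it.
\begin{enumerate}
\item What is the shape of the uncertainty set $B(P,r)$?
\item How much of a plant is determined by the metric around it?
\end{enumerate}

The first question matters because robustness proofs often deform one plant into another inside the uncertainty set, or parametrize that set by a convex one. It is well understood for rational plants when $r$ is less than the optimal margin $\mu_{\opt}(P):=\sup_C\mu_{P,C}$. The ball is then a linear fractional image of a ball of stable functions; see \cite{Vin2}. Path connectedness of small balls is used for distributed systems by Cantoni, J\"onsson and Kao \cite{CJK}. Homotopies between rational plants at distance less than $1$ were studied by Brinsmead and Anderson, who found that the Cauchy index is an obstruction for real scalar plants (this attribution is from memory). For the second question, the closest result known to us is the theorem of Geh\'er and \v{S}emrl \cite{GeSe} on the surjective isometries of Grassmannians, which corresponds to constant plants.

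We take $R$ to be the stable rational functions, the disk algebra or $QA$, and $p,m$ arbitrary. Let $\sigma_1\geq\sigma_2\geq\cdots$ be the Hankel singular values of the normalized coprime factorization of $P$. Let $\Rat_k$ be the manifold of strictly proper rational $p\times m$ matrices of McMillan degree $k$. Theorem~\ref{thm_balls} states that, with real or complex coefficients,
\begin{equation}\label{eq_intro}
B(P,r)\simeq\Rat_k,\qquad k=\#\big\{j:\sigma_j>\sqrt{1-r^2}\big\},
\end{equation}
for all $0<r<1$, and also for $r=1$ if $P$ is rational. The topology of $\Rat_k$, studied by Brockett \cite{Bro}, Segal \cite{Seg}, and Mann and Milgram \cite{MM}, is therefore the topology of the uncertainty sets. In particular, $B(P,r)$ is contractible if and only if $r\leq\mu_{\opt}(P)$. So the optimal margin can be read off from the metric space, without reference to controllers, and beyond it the ball has no convex parametrization. For real scalar plants the ball has exactly $k+1$ components. We do not determine the homotopy type when $r=1$ and $P$ is irrational.

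The second question is answered for complex coefficients in Theorem~\ref{thm_rigid}. Every isometry from a connected open set of plants onto an open set is composed of four evident symmetries. Hence an arbitrarily small ball, with its centre marked, determines the plant up to these symmetries.

For a rational centre and a noncritical radius, the parametrization behind \eqref{eq_intro} is an application of the Krein space method of Ball and Helton \cite{BH} for the Nehari--Takagi problem \cite{AAK}. For an irrational centre the spectral factors that this method needs may be unbounded. We get around this by a factorization of quasicontinuous matrices and an exhaustion argument. The rigidity proof adapts the reflection proof of the Mazur--Ulam theorem \cite{Vai} (compare \cite{Gev}) and the extreme point method of \cite{dLRW}.

The remaining sections are as follows.
\begin{enumerate}
\item Section~\ref{sec_recap} recalls the $\nu$-metric and gives coordinates on the space of plants.
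\item Section~\ref{sec_balls} proves \eqref{eq_intro} and its consequences.
\item Section~\ref{sec_iso} determines the isometries.
\end{enumerate}

\section{Recap of the $\nu$-metric, and coordinates}
\label{sec_recap}

\noindent{\bf The ring $R$:} Let $\mD$ be the open unit disk and $\mT$ its boundary, with normalized Lebesgue measure. Put
\[
QC:=(H^\infty+C(\mT))\cap\overline{(H^\infty+C(\mT))},\qquad QA:=H^\infty\cap QC.
\]
Let $RH^\infty$ be the ring of rational functions in $H^\infty$, and $A(\mD)$ the disk algebra. In the \emph{complex case}, $R$ is $RH^\infty$, $A(\mD)$ or $QA$. In the \emph{real case}, $R$ consists of the real elements of one of these rings. Here a function $f$ is called real if it equals $f^\#(z):=\overline{f(\bar z)}$.

We fix $p,m\geq1$ and put $n:=p+m$. For a matrix function on $\mT$, $\|\cdot\|$ is the essential supremum of the operator norm, and $F\ll0$ means that $F\leq-\epsilon I$ almost everywhere for some $\epsilon>0$. The Toeplitz and Hankel operators are $T_Ff=P_+(Ff)$ and $H_Ff=(I-P_+)(Ff)$. They act on the complex Hardy spaces $H^2_l:=(H^2)^l$.

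\begin{proposition}\label{prop_QC}
\begin{enumerate}
\item $H^\infty+C(\mT)$ is a closed algebra. The $C^*$-algebra $QC$ equals $QA+C(\mT)$, and its only idempotents are $0$ and $1$.
\item If $F$ is a matrix over $QC$, then $H_F$ is compact. If $F\in GL_l(QC)$, then $T_F$ is Fredholm. Its index, written $\ind F$, equals $\ind\det F$, is additive on products, and is invariant under homotopy.
\item If $F\in R^{l\times l}$ is invertible over $L^\infty$, then $F=B_0F_0=F_1B_1$, where $F_0,F_1\in GL_l(R)$ and $B_0,B_1\in R^{l\times l}$ are rational and invertible on $\mT$.
\end{enumerate}
\end{proposition}

Parts (1) and (2) are standard; see \cite{Gar,BoSi}. For (3), $FH^2_l$ has finite codimension by (2), so the inner factor of $F$ is rational. The outer factor is invertible over $H^\infty$, and it is rational, continuous or quasicontinuous on $\mT$ along with $F$. After normalizing by $F_0(0)=I$ this factorization is unique, and hence real if $F$ is real. Transposition gives the second factorization.

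\medskip

\noindent{\bf The notation $\mG$ and $\mS$:} A \emph{graph} is a module $Q=GR^m\subset R^n$, where $G$ consists of the last $m$ columns of a matrix in $GL_n(R)$. We call $G=G_Q=\col{N}{D}$ a \emph{symbol} of $Q$. It is unique up to a right factor in $GL_m(R)$. The set of graphs is denoted by $\mG$, and $GL_n(R)$ acts transitively on it.

If $\det D\not\equiv0$, we identify $Q$ with the plant $ND^{-1}$. The plants obtained in this way form the set $\mS=\mS(R,p,m)$ of all plants with both a left and a right coprime factorization over $R$; see \cite{Vid}.

A symbol can be normalized over $QA$, so that $G^*G=I$. Indeed, $G^*G=F^*F$ with $F\in GL_m(H^\infty)$, and $F^*=G^*GF^{-1}$ has entries in $H^\infty+C(\mT)$. So $F\in GL_m(QA)$, and we may use $GF^{-1}$. The same applies to left factorizations. Thus $\mS(QA,p,m)$ is the class considered in \cite{BS2}, and it contains the classes for the other rings.

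\begin{definition}[$\nu$-metric]
For $Q\in\mG$ let $\pi_Q:=G(G^*G)^{-1}G^*$. This is the orthogonal projection onto $Q(\zeta):=G(\zeta)\mC^m$. Put
\[
\kappa(P,Q):=\|\pi_P-\pi_Q\|=\|(I-\pi_P)\pi_Q\|.
\]
Then $\kappa(P,Q)<1$ if and only if $G_P^*G_Q\in GL_m(QC)$, and we define
\[
d_\nu(P,Q):=\begin{cases}\kappa(P,Q)&\text{if }\kappa(P,Q)<1\text{ and }\ind(G_P^*G_Q)=0,\\ 1&\text{otherwise.}\end{cases}
\]
\end{definition}

By \cite{BS2}, $d_\nu$ is a metric on $\mS$. It is then a metric on $\mG$ too. Indeed, constant unitary matrices preserve $d_\nu$, and one such matrix (real in the real case) makes $D(0)$ invertible for any three given graphs. We write $\widehat B(P,r)$ for the open ball in $\mG$, so that $B(P,r)=\widehat B(P,r)\cap\mS$.

\begin{lemma}\label{lem_action}
Let $U\in GL_n(R)$, and let $E\in R^{n\times n}$ with $\|E\|<1$. Then
\[
d_\nu(UP,UQ)\leq\|U\|\|U^{-1}\|\,d_\nu(P,Q),\qquad d_\nu(Q,(I+E)Q)\leq\|E\|.
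\]
\end{lemma}

\begin{proof}
Both inequalities hold for $\kappa$, as one sees by estimating the distance from a unit vector of one subspace to the other subspace. In the second inequality the index vanishes, by the homotopy $I+tE$.

For the first, put $c=\|U\|\|U^{-1}\|$ and suppose that $c\,d_\nu(P,Q)<1$. For $A_t=(1-t)I+tU^*U$ we have $\|A_t^{1/2}\|\|A_t^{-1/2}\|\leq c$. The pointwise estimate, applied to $A_t^{1/2}$, shows that $G_P^*A_tG_Q$ is invertible for $0\leq t\leq1$. Its index is therefore $0$ throughout.
\end{proof}

\noindent{\bf The notation $\Rat_k$ and $\calC_k$:} From now on, $\Rat_k$ is the set of rational $p\times m$ matrices of McMillan degree $k$ which vanish at $\infty$ and have all their poles in $\mD$. In the real case they are required to be real. With the norm $\|\cdot\|$, this is the usual finite-dimensional manifold of such systems. The restriction on the poles does not affect its topology: if $\varrho(F)$ is the largest modulus of a pole, then $F(z)\mapsto F((1+\varrho(F))z)$ is a homeomorphism from the unrestricted manifold onto $\Rat_k$. The space $\Rat_0$ is a point.

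Let $\calC_k$ be the set of $Q\in\mG$ such that $D\in GL_m(QC)$ and $DH^2_m$ has codimension $k$ in $H^2_m$. Such a $Q$ is a plant $S=ND^{-1}$ that is bounded on $\mT$.

\begin{lemma}\label{lem_cone}
The set $\calC_k$ is open in $\mG$, and $d_\nu$ induces the norm topology on it. The map $(F,\Delta)\mapsto F+\Delta$ is a homeomorphism from $\Rat_k\times R^{p\times m}$ onto $\calC_k$.
\end{lemma}

\begin{proof}
A graph $Q$ is a plant $S$ bounded on $\mT$ exactly when $\kappa(0,Q)<1$, and then $\kappa(0,S)=\|S\|(1+\|S\|^2)^{-1/2}$. For two such plants,
\[
\kappa(S,S')=\|(I+S'S'^*)^{-1/2}(S-S')(I+S^*S)^{-1/2}\|.
\]
Consequently
\begin{equation}\label{eq_bilip}
(1+M^2)^{-1}\|S-S'\|\leq\kappa(S,S')\leq\|S-S'\|\qquad(\|S\|,\|S'\|\leq M).
\end{equation}
Moreover $G_S^*G_{S'}=D^*(I+S^*S')D'$. If $S\in\calC_k$, $S'\in\calC_{k'}$ and $\|S\|\|S-S'\|<1$, then the middle factor has uniformly positive real part, and the index is $k-k'$. These facts prove the first sentence.

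Let $S\in\calC_k$. By Proposition~\ref{prop_QC}(3) we may take $D$ rational. Then $S=F+\Delta$, where $F$ is the sum of the principal parts of $S$ in $\mD$ and $\Delta\in R^{p\times m}$. Since $G$ is left invertible over $R$, we have $\ker H_F=\ker H_S=DH^2_m$. By Kronecker's theorem, $F\in\Rat_k$. Conversely, a rational doubly coprime factorization of $F\in\Rat_k$ shows that $F\in\calC_k$. Applying $\blk{I}{\Delta}{0}{I}$ gives $F+\Delta\in\calC_k$.

It remains to show that $F$ depends continuously on $S$. Every Fourier coefficient of $F-F'$ occurs on the main diagonal or the first superdiagonal of the block Hankel matrix of $S-S'$. So $\|F-F'\|$ is at most twice the trace norm of $H_{S-S'}$. This operator has rank at most $2k$, whence $\|F-F'\|\leq4k\|S-S'\|$.
\end{proof}

In particular, for each $U\in GL_n(R)$ the \emph{chart}
\[
\chi_U(\Delta):=U\col{\Delta}{I}R^m\qquad(\Delta\in R^{p\times m})
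\]
is a homeomorphism onto the open set $U\calC_0$. By Lemma~\ref{lem_action} and \eqref{eq_bilip}, it is bi-Lipschitz on bounded sets. So $\mG$ is a metrizable manifold modelled on a normed space. By \cite{Pal}, a weak homotopy equivalence between open subsets of $\mG$ is a homotopy equivalence.

The graphs which are not plants can be ignored, in the following sense.

\begin{lemma}\label{lem_plants}
The set $\mS$ is open in $\mG$. For every open $\Omega\subset\mG$, the inclusion $\Omega\cap\mS\subset\Omega$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
Let $E_L$ be an $m\times p$ matrix whose entries are $z^{2^jL}$, $1\leq j\leq mp$, in a fixed order. Put $V_{t,L}=\blk{I}{0}{tE_L}{I}$ for $0\leq t\leq1$. Then $V_{t,L}Q\in\mS$ if and only if
\[
h_{t,L}(Q):=\int_\mT\det\big([\,tE_L\;\;I\,]\,\pi_Q\,[\,tE_L\;\;I\,]^*\big)=\int_\mT\frac{|\det(D+tE_LN)|^2}{\det(G^*G)}
\]
is positive. The functions $h_{t,L}$ have a common Lipschitz constant. Taking $t=0$ shows that $\mS$ is open.

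By the Cauchy--Binet formula,
\[
\det(D+tE_LN)=\sum_\alpha\pm t^{j_\alpha}z^{Ll_\alpha}M_\alpha.
\]
Here $0\leq j_\alpha\leq m$, the integers $l_\alpha$ are distinct, the $M_\alpha$ are maximal minors of $G$, and every maximal minor occurs. The squared moduli of the maximal minors add up to $\det(G^*G)$. So the Riemann--Lebesgue lemma gives $\lim_{L\to\infty}h_{t,L}(Q)\geq t^{2m}$. Hence, for $t>0$, the matrix $V_{t,L}$ maps any given compact set into $\mS$ once $L$ is large.

Consider a map of a finite-dimensional closed disk into $\Omega$ which sends the boundary into $\Omega\cap\mS$. By Lemma~\ref{lem_action}, $V_{s,L}$ moves points by at most $s\sqrt{mp}$. So for small $t$, independently of $L$, the homotopy $(V_{s,L})_{0\leq s\leq t}$ keeps the disk in $\Omega$ and its boundary in $\Omega\cap\mS$. For large $L$ it ends in $\Omega\cap\mS$. Thus the inclusion is a weak homotopy equivalence.
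\end{proof}

\section{The homotopy type of a ball}
\label{sec_balls}

Fix $P\in\mS$, with a symbol $G_P$ normalized over $QA$. Let $\sigma_1\geq\sigma_2\geq\cdots$ be the nonzero singular values of the compact operator $H_{G_P^*}$.

\begin{definition}
The \emph{critical radii} of $P$ are the numbers $r_j:=\sqrt{1-\sigma_j^2}$. We put $k(P,r):=\#\{j:r_j<r\}$.
\end{definition}

The number $k(P,r)$ is finite if $r<1$, and also if $P$ is rational. In the definition of $\mu_{\opt}(P)$ we allow all controllers that stabilize $P$ over $H^\infty$. By the formula of Glover and McFarlane \cite{GM} (see also \cite{GS}),
\begin{equation}\label{eq_opt}
\mu_{\opt}(P)=\big(1-\|H_{G_P^*}\|^2\big)^{1/2}.
\end{equation}

We will describe balls by quadratic inequalities.

\begin{definition}
A Hermitian $\Theta\in(L^\infty)^{n\times n}$ is \emph{regular} if $T_\Theta$ is invertible. A graph $Q$ is \emph{$\Theta$-negative} if $G_Q^*\Theta G_Q\ll0$. Put $\calG_Q:=G_QH^2_m$. The \emph{defect} $\df_\Theta Q$ of a $\Theta$-negative graph is the supremum of $\dim(\mathcal M/\calG_Q)$ over the subspaces $\calG_Q\subset\mathcal M\subset H^2_n$ on which $\langle T_\Theta f,f\rangle\leq0$. The set of $\Theta$-negative graphs of defect $k$ is denoted by $\Omega_k(\Theta)$.
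\end{definition}

\begin{lemma}\label{lem_defect}
Let $\Theta$ be regular, and let $E_\Theta$ be the spectral projection of $T_\Theta$ for $(-\infty,0)$.
\begin{enumerate}
\item If $Q$ is $\Theta$-negative, then $E_\Theta:\calG_Q\to\ran E_\Theta$ is bounded below, and its range has codimension $\df_\Theta Q$.
\item If $W\in GL_n(R)$, then $W^*\Theta W$ is regular and $W\Omega_k(W^*\Theta W)=\Omega_k(\Theta)$.
\item The defect of $Q$ is constant along every norm continuous path of regular symbols for which $Q$ is negative.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the equivalent Hilbert norm $\||T_\Theta|^{1/2}f\|$. The nonpositive subspaces are then the graphs of contractions from subspaces of $\ran E_\Theta$ into $\ker E_\Theta$. Each such contraction extends to all of $\ran E_\Theta$, and (1) follows. Part (2) holds because $T_{W^*\Theta W}=T_W^*T_\Theta T_W$ and $T_W$ is invertible. For (3), the projection $E_\Theta$ is norm continuous along the path. So the semi-Fredholm index of the operator in (1) is constant.
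\end{proof}

\begin{lemma}\label{lem_ball}
Let $0<r<1$ be noncritical, and put $\Pi_r:=(1-r^2)I-\pi_P$. Then $\Pi_r$ is regular, and $\widehat B(P,r)=\Omega_k(\Pi_r)$ with $k=k(P,r)$.
\end{lemma}

\begin{proof}
We have $\langle\Pi_rv,v\rangle=|(I-\pi_P)v|^2-r^2|v|^2$ pointwise. So $Q$ is $\Pi_r$-negative if and only if $\kappa(P,Q)<r$. Next,
\begin{equation}\label{eq_spec}
T_{\pi_P}=T_{G_P}T_{G_P}^*+H_{G_P^*}^*H_{G_P^*}.
\end{equation}
The first term is the orthogonal projection onto $\calG_P$, and the second vanishes on $\calG_P$. So the spectrum of $T_{\pi_P}$ lies in $\{0,1,\sigma_1^2,\sigma_2^2,\dots\}$. Hence $\Pi_r$ is regular, and $\ran E_{\Pi_r}=\calG_P\oplus\mathcal N$ with $\dim\mathcal N=k$.

Let $Q$ be $\Pi_r$-negative. The injective operator $E_{\Pi_r}T_{G_Q}:H^2_m\to\calG_P\oplus\mathcal N$ has first component $T_{G_P}T_{G_P^*G_Q}$. Its index is therefore $\ind(G_P^*G_Q)-k$. By Lemma~\ref{lem_defect}(1),
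\[
\df_{\Pi_r}Q=k-\ind(G_P^*G_Q).\qedhere
\]
\end{proof}

Call $\Theta$ \emph{admissible} if it is regular and rational, has $p$ positive and $m$ negative eigenvalues on $\mT$, and is real in the real case. Put $J:=\diag(I_p,-I_m)$. We use the following classical factorization.

\begin{proposition}\label{prop_J}
If $\Theta$ is admissible, then $\Theta=W^*JW$ for a rational $W\in GL_n(R)$.
\end{proposition}

Indeed, since $T_\Theta$ is invertible, there is a unique canonical factorization $\Theta=W_1^*CW_2$ with $W_i\in GL_n(RH^\infty)$, $W_i(0)=I$ and $C$ constant \cite{CG}. Uniqueness gives $W_1=W_2$ and $C=C^*$, and shows that the factors are real in the real case. Finally, $C$ is congruent to $J$.

\begin{lemma}\label{lem_rational}
\begin{enumerate}
\item If $\Theta=W^*JW$ is admissible, then
\[
W\Omega_k(\Theta)=\{S\in\calC_k:\|S\|<1\}.
\]
This set is open and homeomorphic to $\Rat_k\times R^{p\times m}$.
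\item Suppose that $\Theta'\leq\Theta$ and that every symbol on the segment between them is admissible. Then $\Omega_k(\Theta)\subset\Omega_k(\Theta')$, and the inclusion is a homotopy equivalence.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first any Hermitian $\Xi$ with $\eta:=\|\Xi-J\|<1$. Its diagonal blocks satisfy $-\Xi_{11}\ll0$ and $\Xi_{22}\ll0$. Every Hermitian symbol with these two properties is regular, by taking a Schur complement of its Toeplitz operator.

If $Q$ is $\Xi$-negative, then $(1-\eta)N^*N\leq(1+\eta)D^*D$. So $D$ is invertible over $L^\infty$, and $S=ND^{-1}$ is bounded. Choose $\lambda>\|S\|^2$. Along the segment from $\Xi$ to $\diag(I,-\lambda I)$, all symbols are regular and $Q$ is negative. By Lemma~\ref{lem_defect}, $\df_\Xi Q$ is the codimension of $DH^2_m$. Thus
\[
\Omega_k(\Xi)=\calC_k\cap K,\qquad K:=\Big\{S\in(L^\infty)^{p\times m}:\col{S}{I}^*\Xi\col{S}{I}\ll0\Big\}.
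\]
For $\Xi=J$, the set $K$ is the open unit ball. Since $\calC_k$ is invariant under positive scalars, the map $S\mapsto S/(1-\|S\|)$ and Lemma~\ref{lem_cone} give (1).

In general $K$ is open, is convex because $\Xi_{11}\geq0$, and contains a ball $\{\|S\|<\epsilon\}$. The homotopy
\[
S\mapsto\frac{S}{1+t\|S\|/\epsilon}\qquad(0\leq t\leq1)
\]
preserves both $\calC_k$ and $\calC_k\cap K$, and it ends in $\calC_k\cap K$. So the inclusion $\Omega_k(\Xi)\subset\calC_k$ is a homotopy equivalence.

In (2), the sets $\Omega_k$ increase along the segment, by Lemma~\ref{lem_defect}(3). Each point $W^*JW$ of the segment has a neighbourhood in which all these sets include into the single set $W^{-1}\calC_k$ by homotopy equivalences. The inclusions between them are then homotopy equivalences as well. Compactness of the segment completes the proof.
\end{proof}

Quasicontinuous symbols need not be uniform limits of rational ones. The next lemma removes this difficulty.

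\begin{lemma}\label{lem_cont}
There is a $U\in GL_n(R)$ such that $U^*U$ and $U^*\pi_PU$ are continuous on $\mT$.
\end{lemma}

\begin{proof}
We can take $U=I$ unless $R$ is $QA$ or its real subring. In that case let $[\,K\;\;G\,]\in GL_n(R)$, where $G$ is a symbol of $P$. With $K_1=(I-\pi_P)K$, put
\[
V:=\big[\,K_1(K_1^*K_1)^{-1/2}\;\;\;G(G^*G)^{-1/2}\,\big].
\]
Then $V\in QC^{n\times n}$ is unitary, and $V^*\pi_PV=\diag(0,I)$. Consider the map
\[
\Lambda:C(\mT)^{n\times n}\to\big((H^\infty+C(\mT))/H^\infty\big)^{n\times n},\qquad\Lambda c:=[Vc].
\]
The target is isomorphic to $(C(\mT)/A(\mD))^{n\times n}$. By the F.~and M.~Riesz theorem, its dual is $(zH^1)^{n\times n}$ under the pairing $\int_\mT\operatorname{tr}(hf)$. The adjoint $\Lambda^*$ sends $h$ to the measure with density $hV$. It is bounded below because $V$ is unitary. Hence $\Lambda$ is surjective, and so it is open.

Trigonometric polynomials are dense in $C(\mT)$. We can therefore write $V=V_1+c_1$, where $z^LV_1$ has entries in $H^\infty$ for some $L\geq0$, and $c_1$ is continuous and as small as we please. Choose $c_1$ so small that $\Lambda c=-[c_1]$ for some $c$ with $\|c\|<1$. Then
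\[
F:=z^LV(I+c)=z^LV_1+z^L(c_1+Vc)
\]
has entries in $H^\infty$ and belongs to $GL_n(QC)$. In the real case $V$ is real, and we replace $c$ by $(c+c^\#)/2$, which preserves these properties of $F$.

By Proposition~\ref{prop_QC}(3), $F=UB_1$ with $U\in GL_n(R)$ and $B_1$ rational and invertible on $\mT$. Thus $U=V\gamma$, where $\gamma=z^L(I+c)B_1^{-1}$ is continuous. Consequently $U^*U=\gamma^*\gamma$ and $U^*\pi_PU=\gamma^*\diag(0,I)\gamma$ are continuous.
\end{proof}

\begin{theorem}\label{thm_balls}
Let $R$ be $RH^\infty$, $A(\mD)$ or $QA$, or the real subring of one of them. Let $P\in\mS(R,p,m)$ and $0<r\leq1$, with $P$ rational if $r=1$. Put $k=k(P,r)$.
\begin{enumerate}
\item $B(P,r)$ is homotopy equivalent to $\Rat_k$.
\item If $0<r'<r$ and $k(P,r')=k$, then the inclusion $B(P,r')\subset B(P,r)$ is a homotopy equivalence.
\item If $P$ is rational and $r<1$ is noncritical, then $\widehat B(P,r)$ is homeomorphic to $\Rat_k\times R^{p\times m}$.
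\end{enumerate}
\end{theorem}

\begin{proof}
Part (3) follows from Lemmas~\ref{lem_ball} and \ref{lem_rational}(1). By Lemma~\ref{lem_plants}, it suffices to prove (1) and (2) for the balls $\widehat B$.

Put $r_0=0$. There is no critical radius in $(r_k,r)$. Take $U$ from Lemma~\ref{lem_cont}, so that the symbols $\Psi_s:=U^*\Pi_sU$ are continuous. Suppose that
\[
\Psi_{s'}\leq\Theta\leq\Psi_s,\qquad r_k<s<s'<r.
\]
We claim that $\Theta$ is regular and has signature $(p,m)$. Write $[1-s'^2,1-s^2]=[\lambda-\delta,\lambda+\delta]$. Then
\[
\|(U^{-1})^*\Theta U^{-1}-(\lambda I-\pi_P)\|\leq\delta.
\]
By \eqref{eq_spec}, the distance from $\lambda$ to $0$, to $1$ and to the spectrum of $T_{\pi_P}$ exceeds $\delta$. This proves the claim.

Choose $r_k<s_1<s_2<\cdots$ with $s_i\to r$. Since $\Psi_{s_{i+1}}-\Psi_{s_i}\ll0$, a Fej\'er mean $\Theta_i$ of $(\Psi_{s_i}+\Psi_{s_{i+1}})/2$ of high order satisfies
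\[
\Psi_{s_{i+1}}\leq\Theta_i\leq\Psi_{s_i}.
\]
By the claim, every symbol on the segment from $\Theta_i$ to $\Theta_{i+1}$ is admissible. The claim and Lemmas~\ref{lem_defect} and \ref{lem_ball} also give
\begin{equation}\label{eq_sandwich}
\widehat B(P,s_i)\subset U\Omega_k(\Theta_i)\subset\widehat B(P,s_{i+1}).
\end{equation}

So $\widehat B(P,r)$ is the increasing union of the open sets $U\Omega_k(\Theta_i)$. By Lemma~\ref{lem_rational}, each of them is homotopy equivalent to $\Rat_k$, and the inclusions between them are homotopy equivalences. Every compact subset of the union lies in one of them. Hence $U\Omega_k(\Theta_1)\subset\widehat B(P,r)$ is a weak homotopy equivalence, and (1) follows.

For (2), use the same $s_1<s_2<r'$ and the same $\Theta_1$ for both radii. Then $U\Omega_k(\Theta_1)$ includes into both balls by homotopy equivalences.
\end{proof}

\begin{corollary}\label{cor_balls}
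Under the hypotheses of Theorem~\ref{thm_balls}, the following hold.
\begin{enumerate}
\item $B(P,r)$ is contractible if and only if $r\leq\mu_{\opt}(P)$.
\item In the real case with $p=m=1$, $B(P,r)$ has exactly $k(P,r)+1$ path components. In all other cases it is path connected.
\item If $r>\mu_{\opt}(P)$, then for every finite set of controllers there is a plant in $B(P,r)$ that none of them stabilizes, even over $H^\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By \eqref{eq_opt}, $r\leq\mu_{\opt}(P)$ means that $k=0$. For $k\geq1$, the involution $F\mapsto-F$ acts freely on $\Rat_k$. If $\Rat_k$ were contractible, the quotient would be a finite-dimensional manifold homotopy equivalent to $\mR P^\infty$, which is impossible.

(2) The complex manifold $\Rat_k$ is connected, being a continuous image of the Zariski open set of minimal realizations. The real one has $k+1$ components if $p=m=1$ \cite{Bro}, and is connected otherwise \cite{Glo}.

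(3) Here $k\geq1$. By \eqref{eq_sandwich} and Lemma~\ref{lem_rational}(1), there is a $Z\in GL_n(R)$ which maps $\{S\in\calC_k:\|S\|<1\}$ into $\widehat B(P,r)$. Take $F\in\Rat_k$ with its only pole at $1/2$, and put
\[
S:=F-F(0)+zM=ND^{-1}\in\calC_k.
\]
Choose the constant matrix $M$ so that the lower block of $Z\col{S}{I}$ is invertible at $-1/2$. The graph $Q_\epsilon$ with symbol $Z\col{\epsilon N}{D}$ is then a plant for all but finitely many $\epsilon>0$. So it lies in $B(P,r)$ for all small $\epsilon>0$.

A controller that stabilizes some member of $\mS$ has a left coprime factorization $\widetilde D_C^{-1}\widetilde N_C$ over $H^\infty$. If it stabilizes $Q_\epsilon$, then
\[
\det\Big([\,-\widetilde N_C\;\;\widetilde D_C\,]\,Z\col{\epsilon N}{D}\Big)=\sum_{j=0}^m\epsilon^jf_j
\]
has no zero in $\mD$ \cite{Vid}. Now $f_0(1/2)=0$ because $\det D(1/2)=0$, and $f_j(0)=0$ for $j\geq1$ because $N(0)=0$. Either all the $f_j$ vanish identically, or Hurwitz's theorem applies to the first one that does not. In both cases the sum has a zero in $\mD$ for all small $\epsilon>0$. One $\epsilon$ works for finitely many controllers.
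\end{proof}

For example, transfer the integrator $1/s$ to the disk by the Cayley transform. It has the single Hankel singular value $1/\sqrt2$. The ball of real plants about it is therefore contractible for $r\leq1/\sqrt2$, and has two components for $1/\sqrt2<r\leq1$. In the latter range, the ball of complex plants has the homotopy type of a circle.

\section{The isometries of the $\nu$-metric}
\label{sec_iso}

Throughout this section we are in the complex case.

\begin{definition}
A \emph{symmetry} is a composition of maps of $\mG$ of the following kinds:
\begin{itemize}
\item[(S1)] $Q\mapsto uQ$, where $u$ is a constant unitary $n\times n$ matrix;
\item[(S2)] $Q\mapsto Q\circ b$, where $b$ is a conformal automorphism of $\mD$;
\item[(S3)] $Q\mapsto Q^\#$;
\item[(S4)] if $p=m$, the map $Q\mapsto Q^\circ:=\{v\in R^n:v^{\top}G_Q=0\}$.
\end{itemize}
\end{definition}

On plants, (S1) is $P\mapsto(u_{11}P+u_{12})(u_{21}P+u_{22})^{-1}$, and (S4) followed by $\blk{0}{-I}{I}{0}$ is $P\mapsto P^\top$.

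Symmetries are isometries. They clearly preserve $\kappa$, and (S1)--(S3) replace the relevant Toeplitz operator by a unitarily or antiunitarily equivalent one. For (S4), let $G_i$ be the last $m$ columns of $U_i\in GL_n(R)$, and let $\widetilde G_i$ be the first $p$ rows of $U_i^{-1}$. Then $\widetilde G_i^\top$ is a symbol of $Q_i^\circ$. Jacobi's identity for complementary minors gives
\[
\det(G_1^*G_2)=\det(U_1^*U_2)\det(\widetilde G_2\widetilde G_1^*),
\]
and $\ind(U_1^*U_2)=0$.

Let $\Gr$ be the Grassmannian of $m$-dimensional subspaces of $\mC^n$, with its standard Riemannian metric. It is a compact simply connected symmetric space. We will use the following classical facts; see \cite[Chapters IV and VI]{KN} and \cite[Chapters 8 and 9]{Wol}.

\begin{proposition}\label{prop_Gr}
A $C^1$ map from a nonempty connected open subset of $\Gr$ into $\Gr$ that preserves the Riemannian metric extends to a unique isometry of $\Gr$. The isometry group is compact, and its identity component is $PU(n)$. It is generated by $PU(n)$, the map $L\mapsto\overline L$ and, if $p=m$, the map $L\mapsto L^\perp$.
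\end{proposition}

The first lemma will show that isometries of $d_\nu$ are differentiable.

\begin{lemma}\label{lem_MU}
Let $f$ be a bi-Lipschitz homeomorphism between open neighbourhoods of $0$ in a Banach space, with $f(0)=0$. Suppose that for each $\Delta$ near $0$ there are norms $\|\cdot\|_\Delta$ and $\|\cdot\|'_\Delta$, uniformly equivalent to the given norm, such that
\begin{equation}\label{eq_near}
\|f(y)-f(y')\|'_\Delta=(1+O(\rho))\|y-y'\|_\Delta
\end{equation}
for $y,y'$ within distance $\rho$ of $\Delta$, uniformly as $\rho\to0$. Then near $0$ the map $f$ is Fr\'echet differentiable over $\mR$, with Lipschitz derivative. Moreover, $Df(\Delta)$ is a surjective isometry from $\|\cdot\|_\Delta$ to $\|\cdot\|'_\Delta$.
\end{lemma}

\begin{proof}
Fix small $\Delta$ and $h\neq0$, and measure distances in the source by $\|\cdot\|_\Delta$. Put $\ell=\|h\|_\Delta$ and
\[
\psi(y)=2\Delta-y,\qquad\theta(y)=f^{-1}\big(f(\Delta+h)+f(\Delta-h)-f(y)\big).
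\]
Both maps are involutions which interchange $\Delta+h$ and $\Delta-h$. So $g=\psi\theta$ fixes $\Delta+h$. On the closed ball of radius $3\ell$ about $\Delta$, the map $\theta$ takes values within $O(\ell)$ of $\Delta$. By \eqref{eq_near}, $g$ changes distances on this ball by a factor between $\lambda^{-1}$ and $\lambda$, where $\lambda=1+C\ell$ and $C>0$ is independent of $\Delta$ and $h$.

Let $L$ be the largest power of $2$ with $\lambda^L\leq2$, so that $1/L=O(\ell)$. For $0\leq i\leq L$, put $y_i=g^i(\Delta)$ and $y_{-i}=\psi(y_i)$. By induction, $\|y_i-(\Delta+h)\|_\Delta\leq\lambda^i\ell\leq2\ell$. So all the points $y_{\pm i}$ lie in the ball. Since $\psi$ and $\theta$ are involutions, $g(y_i)=y_{i+1}$ for $-L\leq i<L$.

Put $\delta_i=\|y_i-\Delta\|_\Delta$. For $0<2i\leq L$ we have
\[
\delta_{2i}=\|g^i(y_i)-g^i(y_{-i})\|_\Delta\geq\lambda^{-i}\|y_i-y_{-i}\|_\Delta=2\lambda^{-i}\delta_i.
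\]
Hence $3\ell\geq\delta_L\geq L\lambda^{-L}\delta_1$, and $\|\theta(\Delta)-\Delta\|_\Delta=\delta_1=O(\ell^2)$. Applying $f$, we obtain
\begin{equation}\label{eq_second}
\|f(\Delta+h)+f(\Delta-h)-2f(\Delta)\|=O(\|h\|^2).
\end{equation}

Summation of \eqref{eq_second} over dyadic scales shows that
\[
A_\Delta h:=\lim_{j\to\infty}2^j\big(f(\Delta+2^{-j}h)-f(\Delta)\big)
\]
exists, and that $f(\Delta+h)=f(\Delta)+A_\Delta h+O(\|h\|^2)$. Applying \eqref{eq_second} at the midpoint of $\Delta+2^{-j}h$ and $\Delta+2^{-j}h'$ shows that $A_\Delta$ is additive. It is also bounded, and so it is real linear. Comparing the expansions at $\Delta$ and $\Delta'$ for $\|h\|=\|\Delta-\Delta'\|$ gives $\|A_\Delta-A_{\Delta'}\|=O(\|\Delta-\Delta'\|)$. By \eqref{eq_near}, $A_\Delta$ is isometric. It is surjective because the same argument applies to $f^{-1}$.
\end{proof}

Now let $R$ be $A(\mD)$ or $QA$. Let $X$ be $\mT$ in the first case and the maximal ideal space of $QC$ in the second. By Proposition~\ref{prop_QC}(1), $X$ is connected and $\operatorname{Re}R$ is dense in $C(X,\mR)$. Taking exponentials gives \emph{peaking functions}: for each $x\in X$, neighbourhood $O$ of $x$ and $\epsilon>0$, there is an $h\in R$ with $\|h\|\leq1$, $h(x)>1-\epsilon$, and $|h|<\epsilon$ off $O$.

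A \emph{field of norms} will mean a continuous family $(|\cdot|_x)_{x\in X}$ of norms on $\mC^{p\times m}$, each complex linearly isometric to the operator norm. It gives $R^{p\times m}$ the norm $\max_x|g(x)|_x$.

\begin{lemma}\label{lem_BS}
Let $A$ be a real linear surjective isometry between the norms on $R^{p\times m}$ given by two fields of norms $|\cdot|_x$ and $|\cdot|'_x$. Then
\[
(Ag)(x)=\tau_x\big(g(\phi(x))\big),
\]
where $\phi$ is a homeomorphism of $X$ and each $\tau_x$ is a real linear isometry from $|\cdot|_{\phi(x)}$ onto $|\cdot|'_x$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact set of pairs $(x,e)$, where $e$ is a real linear functional of norm at most $1$ for $|\cdot|_x$. Such a pair acts on $R^{p\times m}$ by $g\mapsto e(g(x))$. These functionals are norming. So every element of the real dual ball is represented by a probability measure on $\mathcal K$. By Milman's theorem, every extreme point of that ball is given by a pair $(x,e)$, with $e$ necessarily extreme.

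Conversely, let $e$ be extreme, and choose $\xi$ with $e(\xi)=|\xi|_x=1$. Testing on $h\xi$, with $h$ peaking at $x$, shows that every probability measure representing $(x,e)$ is carried by the pairs lying over $x$. So $(x,e)$ is extreme. The same test shows that extreme points over different points of $X$ are at norm distance at least $1$.

The extreme points over a fixed $x$ correspond to the complex matrices of rank one and norm one. They form a connected set which spans the real dual of $\mC^{p\times m}$. Hence the components of the set of extreme points, in the norm topology, are indexed by $X$. The adjoint $A^*$ maps components onto components. This gives the formula, with a bijection $\phi$.

For constant $\xi$ we have $\tau_x\xi=(A\xi)(x)$, so $\tau_x$ is continuous in $x$. Thus $g\circ\phi$ is continuous for every $g\in R^{p\times m}$. Since $R$ separates the points of the compact space $X$, $\phi$ is a homeomorphism.
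\end{proof}

\begin{theorem}\label{thm_rigid}
Let $R$ be $RH^\infty$, $A(\mD)$ or $QA$, with complex coefficients. Let $\Omega$ and $\Omega'$ be open subsets of $\mS(R,p,m)$, with $\Omega$ nonempty and connected. Then every bijection $\Phi:\Omega\to\Omega'$ that preserves $d_\nu$ is the restriction of a symmetry.
\end{theorem}

\begin{proof}
Fix $P\in\Omega$ and put $P'=\Phi(P)$. We first show that $\Phi$ agrees with a symmetry near $P$. It maps every small ball about $P$ onto the ball of the same radius about $P'$.

If $R=RH^\infty$, the charts show that these balls are dense in the corresponding balls over $A(\mD)$, and that small closed balls over $A(\mD)$ are complete. So $\Phi$ extends to a surjective isometry between small balls over $A(\mD)$. We may therefore assume that $R$ is $A(\mD)$ or $QA$. Each graph $Q$ then has values $Q(x)\in\Gr$ for $x\in X$, and $\kappa$ is a maximum over $X$.

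\medskip

\noindent{\bf Step 1: $\Phi$ acts pointwise.} Choose charts with $\chi_U(0)=P$ and $\chi_{U'}(0)=P'$, and put $f=\chi_{U'}^{-1}\Phi\chi_U$ near $0$. For $w\in\mC^{p\times m}$, let $\pi(x,w)$ be the orthogonal projection onto $U(x)\col{w}{I}\mC^m$. Put
\[
|\xi|_{x,w}:=\|D_w\pi(x,w)\xi\|,\qquad\|g\|_\Delta:=\max_{x\in X}|g(x)|_{x,\Delta(x)}.
\]
The norm $|\cdot|_{x,w}$ is the coordinate form of the operator norm on the tangent space $T_L\Gr=\operatorname{Hom}(L,L^\perp)$, where $L=\ran\pi(x,w)$. So $\|\cdot\|_\Delta$ comes from a field of norms. Define $\|\cdot\|'_\Delta$ in the same way from $U'$ and $f(\Delta)$.

Nearby points of a chart have $d_\nu<1$, and hence $d_\nu=\kappa$. Taylor's formula for $\pi(x,\cdot)$, which is uniform in $x$, gives
\[
d_\nu(\chi_U(y),\chi_U(y'))=(1+O(\rho))\|y-y'\|_\Delta
\]
for $y,y'$ within $\rho$ of $\Delta$. The same holds in the other chart, and \eqref{eq_near} follows. By Lemmas~\ref{lem_MU} and \ref{lem_BS},
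\[
(Df(\Delta)g)(x)=\tau_{x,\Delta}\big(g(\phi_\Delta(x))\big)
\]
for all $\Delta$ in some ball $\|\Delta\|<\rho_0$.

If $\phi_\Delta(x)\neq\phi_{\Delta'}(x)$, then peaking functions give a uniform positive lower bound for $\|Df(\Delta)-Df(\Delta')\|$. Since $Df$ is continuous, $\phi_\Delta=\phi$ is independent of $\Delta$. It follows that $f(\cdot)(x)$ has derivative zero along the segment from $\Delta$ to the constant matrix $w=\Delta(\phi(x))$. So $f(\Delta)(x)=f(w)(x)$. In other words, for $Q$ near $P$,
\begin{equation}\label{eq_pointwise}
\Phi(Q)(x)=u_x\big(Q(\phi(x))\big),
\end{equation}
where $u_x$ is the $C^1$ map between open subsets of $\Gr$ given by
\begin{equation}\label{eq_ux}
u_x\Big(U(\phi(x))\col{w}{I}\mC^m\Big)=U'(x)\col{f(w)(x)}{I}\mC^m\qquad(\|w\|<\rho_0).
\end{equation}

\medskip

\noindent{\bf Step 2: reduction to $u_x\in PU(n)$.} In coordinates, the differentials of $u_x$ are the maps $\tau_{x,w}$. So they preserve the operator norm on tangent spaces, and hence the John ellipsoids of its unit balls. The group $U(p)\times U(m)$ preserves the operator norm and acts irreducibly on $\mC^{p\times m}$ over $\mR$. These ellipsoids are therefore Hilbert--Schmidt balls of a fixed radius. Thus $u_x$ preserves the Riemannian metric, and by Proposition~\ref{prop_Gr} it extends to an isometry of $\Gr$.

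The data in \eqref{eq_ux} are continuous in $x$, and the isometry satisfying \eqref{eq_ux} is unique. So $x\mapsto u_x$ has closed graph, and it is continuous because the isometry group is compact. As $X$ is connected, all the $u_x$ lie in one component of this group.

The maps (S3) and (S4) have the form \eqref{eq_pointwise}, with $u_x(L)=\overline L$ and $u_x(L)=\overline L^{\perp}$ respectively. After composing $\Phi$ with them and choosing new charts, we may assume that $u_x\in PU(n)$ for all $x$.

\medskip

\noindent{\bf Step 3: reduction to $\phi=\mathrm{id}$.} Put $A=Df(0)$. The maps $\tau_{x,0}$ are now complex linear, so $A(hg)=(h\circ\phi)Ag$ for $h\in R$. Choosing $g$ so that $Ag$ is a nonzero constant shows that $h\circ\phi\in R$. The same holds for $\phi^{-1}$. Thus $\alpha(h):=h\circ\phi$ is an automorphism of the algebra $R$.

The function $b=\alpha(z)$ is unimodular and lies in $QA$, so it is a finite Blaschke product. Since $bR=\alpha(zR)$ has codimension one, $b$ has degree one. For $h\in R$ and $\zeta\in\mD$, write $h-h(b(\zeta))=(z-b(\zeta))h_1$ with $h_1\in R$. Applying $\alpha$ and evaluating at $\zeta$ gives $\alpha(h)=h\circ b$. After composing $\Phi$ with a map (S2), and again choosing new charts, we may assume that $\phi$ is the identity.

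\medskip

\noindent{\bf Step 4: $u_x$ is constant.} Represent $u_x$ by a unitary matrix $u=u(x)$. Since $f(0)=0$, we can write pointwise
\begin{equation}\label{eq_triangular}
U'^{-1}uU=\begin{bmatrix}a&0\\0&d\end{bmatrix}\begin{bmatrix}I&0\\c&I\end{bmatrix}.
\end{equation}
The matrix $c$ does not depend on the representative, and it is continuous on $X$. We have
\[
f(w)=aw(I+cw)^{-1}d^{-1},\qquad Ag=agd^{-1}.
\]

Both $A$ and $A^{-1}$ preserve $R^{p\times m}$. Applying them to the matrix units $e_{ij}$ shows that all the products $a_{ij}(d^{-1})_{kl}$ and $(a^{-1})_{ij}d_{kl}$ belong to $R$. So do the products
\[
a_{ij}(a^{-1})_{kl}=\sum_s\big(a_{ij}(d^{-1})_{1s}\big)\big(d_{s1}(a^{-1})_{kl}\big),
\]
and likewise the products $d_{ij}(d^{-1})_{kl}$. Furthermore,
\[
A^{-1}f(te_{ij})=\frac{t}{1+tc_{ji}}\,e_{ij}
\]
has entries in $R$ for all small $t$. Since $R$ is closed, $c_{ji}=\lim_{t\to0}t^{-1}\big(1-(1+tc_{ji})^{-1}\big)$ belongs to $R$.

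By \eqref{eq_triangular}, every product of an entry of $u$ and an entry of $u^{-1}$ now belongs to $R$. These products are the functions $u_{ij}\overline{u_{kl}}$, and their complex conjugates are of the same form. A function which lies in $H^\infty$ together with its conjugate is constant. So all these products are constant, which means that $u_x\in PU(n)$ does not depend on $x$. Hence the original map $\Phi$ agrees with a symmetry near $P$.

\medskip

\noindent{\bf Step 5: continuation.} Every symmetry has the form \eqref{eq_pointwise} with $u_x$ independent of $x$. Suppose that two symmetries agree on a nonempty open set; in the rational case, pass to $A(\mD)$ by density. The values of a graph at two distinct points of $X$ can be varied independently, so the two symmetries have the same $\phi$. By the uniqueness in Proposition~\ref{prop_Gr}, they also have the same isometry of $\Gr$. Thus they coincide. Since $\Omega$ is connected, a single symmetry agrees with $\Phi$ on all of $\Omega$.
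\end{proof}

We close with the answer to the second question of the Introduction.

\begin{corollary}
Let $R$ be $RH^\infty$, $A(\mD)$ or $QA$, with complex coefficients.
\begin{enumerate}
\item Let $P,P'\in\mS(R,p,m)$. There is an isometry from an open neighbourhood of $P$ onto an open neighbourhood of $P'$ that takes $P$ to $P'$ if and only if some symmetry takes $P$ to $P'$.
\item If $R$ is $RH^\infty$ or $A(\mD)$, then the surjective isometries of $\mS(R,p,m)$ are exactly the maps
\[
P\mapsto u_1(P\circ b)u_2\qquad(u_1\in U(p),\ u_2\in U(m),\ b\in\operatorname{Aut}\mD),
\]
possibly composed with $P\mapsto P^\#$ and, if $p=m$, with $P\mapsto P^\top$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm_rigid}, since $\mS$ is open in $\mG$ and locally connected.

For (2), the paths $t\mapsto U(tz)$ show that $GL_n(R)$ is connected. So $\mG$ is connected, and by Lemma~\ref{lem_plants} so is $\mS$. By Theorem~\ref{thm_rigid}, a surjective isometry of $\mS$ is a symmetry.

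The maps (S1) form a normal subgroup of the symmetries, and (S2), (S3) and transposition preserve $\mS$. So it remains to find the unitary matrices $u$ that preserve $\mS$. Put $L=\mC^p\oplus0$. Looking at constant plants, we see that every complement of $L$ in $\mC^n$ must also be a complement of $u^{-1}L$. Since every vector outside $L$ lies in some complement of $L$, this forces $u^{-1}L=L$. Thus $u$ is block diagonal, and every block diagonal unitary matrix does preserve $\mS$.
\end{proof}

\end{document}
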